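# Borrowing from Old Experts Arm by Arm: The Minimax Regret of a Dynamic Ensemble of Linear Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a user's interests change, old models may remain correct on some items. The DenBand algorithm of Wu, Wang, Li and Wang therefore keeps an ensemble of linear bandit experts, and adds one only when some arm has no admissible expert. We ask what a change costs when no expert needs to be added. Every arm is then predicted correctly by some old expert, but the learner does not know which one, and the parameter itself may be new.

We show that such a change costs the number of experts it borrows from, rather than the dimension. Suppose there are $\Gamma$ stationary periods in dimension $d$, each explained arm by arm by $m\ge2$ out of $M$ unknown experts. The minimax regret over $T$ rounds is $\min\{T,\sqrt{dT(Md+\Gamma\min\{m,d\})}\}$, up to a factor $O(\sqrt{\ln(dT)})$ and regardless of the number of arms. The proof uses the polynomial method. We also study experts that are correct only up to a tolerance $\Delta$. For $m=2$ we determine the regret at every tolerance up to logarithms, and find a new term $\sqrt{d\Delta}\,\Gamma^{1/4}T^{3/4}$.

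**KEYWORDS:** Non-stationary bandits; model reuse; minimax regret; polynomial method

## 1 INTRODUCTION

A recommender system must keep learning because its users keep changing. A standard model is the linear bandit whose parameter jumps at unknown times. With $\Gamma$ stationary periods and a large arm pool, the optimal regret is $\tilde\Theta(d\sqrt{\Gamma T})$ [21]. This is the cost of learning every period from scratch.

Wu et al. [22] pointed out that a change need not affect every arm. Their algorithm, DenBand, stores experts from earlier periods and decides separately for each arm which experts are still *admissible*, that is, still predict its reward. It creates an expert only when some arm has none.

A small ensemble can account for many environments in this way. Take one arm per topic, an expert who likes every topic, and an expert who likes none. Every pattern of likes and dislikes then agrees, on each arm, with one of the two experts. So two experts can explain exponentially many parameters, and results about recurring parameters do not apply.

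This leads to our question: **if every arm has an admissible expert, but nobody says which, how much cheaper is a change than starting over?** The analysis in [22] charges every change for a full new model, so it leaves this open.

Our answer is that each expert contributes $d$ to the complexity of the problem once, and each period contributes only the number $m$ of experts it uses. The reason is algebraic. On a fixed arm, the product of the experts' prediction errors vanishes. This forces roughly $d^m$ arms to contain a near-optimal arm for every parameter that those experts can explain. The argument survives when the experts are known only approximately, so it applies to a learner that is never told the experts. We prove a matching lower bound, and then measure how the gain disappears as admissibility is relaxed.

## 2 RELATED WORK

Without further structure, MASTER [21] achieves regret $\tilde O(d\sqrt{\Gamma T})$. For a pool of $K$ arms, exponential weights [4, 7] with fixed share [12] gives $O(\sqrt{d\Gamma T\ln(KT)})$. Our improvement concerns large pools, such as slates, where $\ln K$ can be of order $d$.

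One line of work reuses whole models. It includes latent bandits [19], the clustering of stationary periods [18], data reuse under recurrence [9], and long-term memory for experts and bandits [3, 23]. The last is closest to our algorithm. Combined with a linear reward estimator, it gives $\tilde O(\sqrt{dT(nd+\Gamma)})$ when only $n$ distinct parameters occur. In our setting, $n$ can equal $\Gamma$ even with two experts. Another line assumes an invariant component of the parameter [17] or a low-dimensional subspace [13]. We assume neither.

Our tools come from several places. The polynomial argument descends from bounds on sets with few distances [8, 15]. The entrywise-power argument is Alon's [1], and the greedy basis in Proposition 1 follows the rank-based approach of [2]. Distributions that hit a near-optimal arm of every model appear in [5, 11]. Our lower bounds use the multi-task instance [6], nearly orthogonal arms as in misspecified bandits [16], and a truncation from channel resolvability [10]. To our knowledge, the minimax regret of arm-by-arm reuse has not been determined before.

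## 3 METHODOLOGY

We first define the environments, then describe the algorithm, and finally state the regret bounds. Proofs are in the appendix.

### 3.1 Problem Setups

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge3$, and let $\mathcal A\subset B$ be a finite arm pool. In round $t\le T$ the learner picks $x_t\in\mathcal A$ and observes $r_t=x_t^\top\theta_t^*+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The sequence $\theta_t^*\in B$ is fixed in advance and has at most $\Gamma$ stationary periods. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A}x^\top\theta_t^*-x_t^\top\theta_t^*\Big).$$

An expert $\phi\in B$ is *admissible* for arm $x$ under $\theta$ if $|x^\top(\theta-\phi)|\le\Delta$. This is the change-invariance condition of [22], where $\Delta$ is called $\Delta_L$. A tuple of experts *covers* $\theta$ if every arm has an admissible expert in the tuple.

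**Assumption 1.** *There are $M$ experts in $B$ such that each $\theta_t^*$ is covered by at most $m$ of them.*

Consider DenBand with exact experts and error-free auditors. It stores the current parameter whenever some arm has no admissible expert. If it stores $M$ experts, Assumption 1 holds with $m=M$, and possibly with a smaller $m$.

Throughout, $2\le m\le M\le\Gamma\le T$ and $S=T/\Gamma$. The learner knows $\mathcal A$, $\Delta$ and these integers. It does not know the experts or the change points. We write $R^*$ for the minimax regret under Assumption 1 on the worst pool. An arm is *$\alpha$-optimal* if its mean is within $\alpha$ of the best. The constants $c,C>0$ are absolute, and $\tilde O$ hides powers of $\ln(dT)$.

Even for $M=2$ and $\Delta=0$, both the arms and the covered parameters can be exponentially numerous. Let $d=2h+1$, let $z,z'$ range over $\{0,1\}^h$, and let $e_i$ be the standard basis of $\mathbb R^h$. Up to scaling, take the arms $(z,0,1)$ and $(0,e_i,1)$, and the parameters $(e_i,z',0)$. Every mean is $0$ or $1$, so the experts $(0,0,0)$ and $(0,0,1)$ cover all these parameters.

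### 3.2 A Mixture of Candidate Ensembles

The algorithm never tries to learn which expert is admissible for which arm. It uses an ensemble only to propose arms after a change. Fix accuracies $0<\zeta\le\varepsilon\le1$.

**Candidate Ensembles.** Take a $\zeta$-net of $B$ with at most $(3/\zeta)^d$ points, and let $\Psi$ be the set of $M$-tuples from this net. For $\chi\in B^m$, define
$$\Theta(\chi)=\{\theta\in B:\ \theta\text{ is covered by some }\phi\in B^m\text{ with }\|\phi_i-\chi_i\|\le\zeta\text{ for all }i\}.$$

**Arm Proposals.** For $\psi\in\Psi$, consider the union of $\Theta(\chi)$ over the $M^m$ tuples $\chi$ drawn from $\psi$. Let $\pi_\psi$ be a distribution on $\mathcal A$ that maximizes the worst-case probability, over $\theta$ in this union, of drawing a $5\varepsilon$-optimal arm.

**Exploration.** By the Kiefer–Wolfowitz theorem [14], there is a distribution $\pi_0$ on $\mathcal A$ whose second moment matrix $\Sigma_0$ satisfies $x^\top\Sigma_0^{-1}x\le d$ for every arm. All inverses are taken on the span of $\mathcal A$.

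> **Algorithm 1**
>
> **Inputs:** distributions $(\pi_\psi)_{\psi\in\Psi}$ and a rate $0<\beta\le1/(2d)$.
>
> **Initialize:** $w_1(\psi,x)=\pi_\psi(x)/|\Psi|$.
>
> **For** $t=1,\dots,T$:
> 1. Set $q_t(x)\propto\sum_\psi w_t(\psi,x)$ and $p_t=(1-\beta d)q_t+\beta d\,\pi_0$.
> 2. Play $x_t\sim p_t$ and observe $r_t$.
> 3. Set $\Sigma_t=\sum_xp_t(x)xx^\top$ and $\hat r_t(x)=x^\top\Sigma_t^{-1}x_t\,r_t$.
> 4. Set $\tilde w(\psi,x)=w_t(\psi,x)\exp(\beta\hat r_t(x))$.
> 5. Set $w_{t+1}(\psi,x)=(1-\frac1T)\tilde w(\psi,x)+\frac1T\pi_\psi(x)\sum_{x'}\tilde w(\psi,x')$.

### 3.3 Regret Analysis

The obstacle to good proposals is a large family of parameters that each need their own arm. Call pairs $(x_j,\theta_j)\in\mathcal A\times\Theta(\chi)$, $j=1,\dots,N$, *isolated* if, for some $v$,
$$x_j^\top\theta_j\ge v\quad\text{and}\quad x_j^\top\theta_l\le v-4\varepsilon\qquad\text{for all }j\text{ and all }l\ne j.\tag{1}$$
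Without Assumption 1, such families can have size exponential in $d$. Our main structural result limits them.

**Theorem 1 (Isolated families).** *For any $\chi\in B^m$, the size $N$ of an isolated family satisfies the following bounds.*

*(a) If $\Delta=0$, then $N\le(d+1)^m$.*

*(b) If $m=2$ and $\Delta\le\varepsilon/4$, then $N\le2(2d)^{1+24d\Delta^2/\varepsilon^2}$.*

*(c) If an integer $n$ satisfies $n>d\log_2((4n)^{m+1}/\varepsilon)$ and $\Delta+\zeta\le\varepsilon(4n)^{-(m+1)}$, then $N\le n^m$.*

Two lemmas turn these bounds into regret bounds.

**Lemma 1.** *Suppose that for every $\chi$, isolated families have size at most a positive integer $N$. Then for each tuple $\chi$ drawn from $\psi$ and each $\theta\in\Theta(\chi)$, the distribution $\pi_\psi$ gives probability at least $\varepsilon/(12NM^m)$ to the $5\varepsilon$-optimal arms.*

**Lemma 2.** *Let $(\pi_\psi)_{\psi\in\Psi}$ be any finite family of distributions on $\mathcal A$. Suppose one of them gives probability at least $p$ to the $\alpha$-optimal arms of each period. Put $L=1+\ln|\Psi|+\Gamma\ln(T/p)$. With $\beta=\min\{1/(2d),\sqrt{L/(8dT)}\}$, Algorithm 1 has $R(T)\le\alpha T+6\sqrt{dTL}$.*

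Define
$$\kappa=\min\{d,\ m(1+\Delta\sqrt S)\},\qquad R^\circ=\min\Big\{T,\ \sqrt{dT(Md+\Gamma\kappa)}\Big\}.$$

**Theorem 2 (Minimax regret).** *If $\Delta=0$, so that $\kappa=\min\{m,d\}$, then*
$$cR^\circ\le R^*\le CR^\circ\sqrt{\ln(dT)}.$$

For example, with a bounded number of experts and $\Gamma\ge d$, the regret is $\tilde O(\sqrt{d\Gamma T})$. This is a factor $\sqrt d$ below the unstructured rate, even if no parameter ever recurs.

**Theorem 3 (Effect of the tolerance).**

*(a) For every $m$ and $\Delta$, we have $R^*\ge cR^\circ/\sqrt{\ln d}$.*

*(b) For $m=2$ and every $\Delta$, we have $R^*=\tilde O(R^\circ)$.*

*(c) For every $m$, if $\Delta\sqrt S\le(Cdm\ln(dT))^{-(m+1)}$, then $R^*=\tilde O\big(\sqrt{dT(Mmd+\Gamma m)}\big)$.*

For fixed $m$, the critical tolerance is therefore $S^{-1/2}$, up to factors polynomial in $d$ and $\ln T$. Well below this scale, tolerance is free. Above $dS^{-1/2}/m$, reuse gains at most a logarithmic factor. For comparison, the analysis in [22] requires $\Delta=\tilde O(\sqrt d/T)$.

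Two special cases help to interpret these results.

**Case 1: the experts are known.** The pool can then be reduced by Gaussian elimination.

**Proposition 1.** *Let $\Delta=0$ and fix $m$ experts. There is a set of at most $\binom{d+m-1}{m-1}$ arms that contains an optimal arm for every parameter they cover.*

With two known experts, any pool thus reduces to $d+1$ arms.

**Case 2: the experts are estimated.** Suppose $\Delta=0$ and the learner holds estimates within distance $\zeta\in[1/T,1]$ of the experts. Use these estimates as the only candidate ensemble, with $\varepsilon=\zeta$. Theorem 1(a) and the two lemmas give regret $5\zeta T+\tilde O(\sqrt{md\Gamma T})$.

A tolerance of the same size is more expensive, because the lower bound on the term $\Gamma\kappa$ holds even for known experts. Take $m=2$, $S\ge d^2$ and $\Gamma\ge2M$. An estimation error of $\sqrt{d/S}$ is then free, whereas a tolerance of $\sqrt{d/S}$ multiplies the regret by $d^{1/4}$, up to logarithms. DenBand's admissibility test adds these two kinds of slack together, but their costs differ.

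## 4 HARD ENVIRONMENTS

The lower bounds concatenate independent copies of two single-period environments. In both, all arms have the same last coordinate, so an expert supported on that coordinate predicts a constant. All arms and parameters lie in $B$.

The first is the multi-task environment [6]. Its relevant feature here is that its means take few values.

**Lemma 3.** *Let $1\le k\le(d-1)/2$ and $s\ge1$ be integers. There are a pool and a distribution on parameters for which every learner has expected regret at least $c\min\{s,\sqrt{kds}\}$ in $s$ rounds. All these parameters are covered, with $\Delta=0$, by the same $k+1$ experts.*

The second hides one good arm among many nearly orthogonal ones.

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0\ln d\le\ell\le c_0d$, let $s\ge1$ be an integer, and let $\Delta\ge2C_0\ell/(m\sqrt s)$. There are a pool and a distribution on parameters for which every learner has expected regret at least $c\min\{s,\sqrt{\ell ds}\}$ in $s$ rounds. All these parameters are covered by the same $m$ experts.*

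## 5 CONCLUSIONS & FUTURE WORK

We determined the value of reusing experts arm by arm under exact admissibility, and under every tolerance when each period uses two experts. For $m\ge3$ and intermediate tolerances, our bounds do not match. We conjecture that $R^\circ$ is the correct rate there too.

Algorithm 1 enumerates exponentially many candidate ensembles and needs $M$, $m$, $\Gamma$ and $\Delta$ as inputs. An efficient version, and an extension to pools that vary over time, remain open.

## 6 APPENDIX

### 6.1 Proof of Theorem 1

Assume $N\ge2$. For each $l$, choose $\phi^l\in B^m$ that covers $\theta_l$ and satisfies $\|\phi_i^l-\chi_i\|\le\zeta$ for all $i$. These tuples may differ for different $l$.

For parts (a) and (b), define
$$I_j=\{i:x_j^\top\chi_i\le v-2\varepsilon\},\qquad F_{jl}=\prod_{i\in I_j}x_j^\top(\theta_l-\phi_i^l).$$
We use three facts.

1. Every factor of $F_{jj}$ is at least $v-(v-2\varepsilon+\zeta)\ge\varepsilon$.
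2. For $l\ne j$, some factor of $F_{jl}$ has absolute value at most $\Delta$. Indeed, choose $\phi_i^l$ admissible for $x_j$ under $\theta_l$. By (1), $x_j^\top\chi_i\le v-4\varepsilon+\Delta+\zeta\le v-2\varepsilon$, so $i\in I_j$.
3. The rows with $I_j=I$ span a space of dimension at most $d^{|I|}$, because for these rows
$$F_{jl}=\Big\langle x_j^{\otimes|I|},\ \bigotimes_{i\in I}(\theta_l-\phi_i^l)\Big\rangle.$$

**Proof of (a).** By the first two facts, $F$ is diagonal and invertible. By the third,
$$N=\operatorname{rank}F\le\sum_{I\subseteq\{1,\dots,m\}}d^{|I|}=(d+1)^m.$$

**Proof of (b).** By the second fact, $I_j$ is nonempty. By the first, it excludes any expert admissible for $x_j$ under $\theta_j$, since $\Delta<\varepsilon$. So each $I_j$ is a singleton, and $\operatorname{rank}F\le D:=2d$.

Divide each row by its diagonal entry. The off-diagonal entries then have absolute value at most $\eta=\Delta/\varepsilon\le1/4$. Let $G$ be the entrywise $k$th power of this matrix, where $k=1+\lfloor12\eta^2D\rfloor$. Its rank is at most
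$$\rho=\binom{D+k-1}{k}\le\min\{D^k,\ (e(1+D/k))^k\}.$$
Since $e\eta^2(1+D/k)\le e/16+e/12<1/2$, we have $\rho\eta^{2k}\le1/2$. Every real square matrix satisfies $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\sum_{j,l}G_{jl}^2$. Therefore
$$N^2\le\rho(N+N^2\eta^{2k})\le\rho N+N^2/2,$$
which gives $N\le2D^k$.

**Proof of (c).** By Dirichlet's simultaneous approximation theorem, for each $j$ there is an integer $1\le q_j\le(4n)^m$ such that all $m$ numbers $q_jx_j^\top\chi_i/\varepsilon$ are within $1/(4n)$ of integers. Put $A_{jl}=q_jx_j^\top\theta_l/\varepsilon$. This matrix has rank at most $d$, and its entries are bounded by $H=(4n)^m/\varepsilon$.

Each $A_{jl}$ is within $H(\Delta+\zeta)\le1/(4n)$ of one of those $m$ numbers. Let $Z$ round each entry of $A$ to the nearest integer. Then $|Z_{jl}-A_{jl}|\le1/(2n)$, and each row of $Z$ takes at most $m$ values. By (1), $A_{jj}-A_{jl}\ge4$, so $Z_{jj}\ne Z_{jl}$ for $l\ne j$.

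Any $n\times n$ submatrix of $Z$ is within $1/2$, in operator norm, of a matrix of rank at most $d$. Its first $d$ singular values are at most $2nH$, and the rest are at most $1/2$. Its determinant therefore has absolute value at most $(4nH)^d2^{-n}<1$. The determinant is an integer, so it vanishes.

We can thus write $Z_{jl}=a_j^\top b_l$ with $a_j,b_l\in\mathbb R^{n-1}$. Let $P_j(b)=\prod_z(a_j^\top b-z)$, where $z$ runs over the distinct off-diagonal values in row $j$. Then $P_j(b_l)\ne0$ exactly when $l=j$. So the $P_j$ are linearly independent polynomials of degree at most $m$, and $N\le\binom{n-1+m}{m}\le n^m$. ∎

### 6.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix $\chi$. Split $\Theta(\chi)$ into at most $3/\varepsilon$ classes, in each of which the optimal mean lies in an interval $[v,v+\varepsilon)$. Within a nonempty class, call $x$ *good* for $\theta$ if $x^\top\theta>v-4\varepsilon$. Good arms are $5\varepsilon$-optimal.

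We claim that some distribution on arms is good with probability at least $1/(4N)$ for every $\theta$ in the class. There are finitely many possible sets of good arms, so the minimax theorem applies. If the claim fails, there is a distribution on the class under which each arm is good with probability less than $1/(4N)$.

Draw $\theta_1,\dots,\theta_{2N}$ independently from it, and let $x_j$ be an optimal arm for $\theta_j$, with ties broken by a fixed rule. The expected number of ordered pairs $j\ne l$ with $x_j$ good for $\theta_l$ is less than $N$. Choose an outcome with fewer than $N$ such pairs and delete one index from each. More than $N$ indices remain, and they form an isolated family. This contradiction proves the claim.

Average these distributions over the classes and over the $M^m$ tuples $\chi$. The average achieves $\varepsilon/(12NM^m)$, and $\pi_\psi$ does at least as well by definition. ∎

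**Proof of Lemma 2.** If $\sqrt{L/(8dT)}>1/(2d)$, the claimed bound exceeds $2T$ and is trivial. So assume $\beta=\sqrt{L/(8dT)}$.

Let $W_t$ be the total weight, and let $\mathbb E_t$ condition on the rounds before $t$. For an arm $x$, put $z=\beta x^\top\Sigma_t^{-1}x_t$ and $\mu=x_t^\top\theta_t^*$. Since $\Sigma_t\succeq\beta d\,\Sigma_0$, we have $|z|\le1$. Using $e^u\le1+u+u^2$ for $u\le3/2$,
$$\mathbb E_t[e^{zr_t}\mid x_t]=e^{z\mu+z^2/2}\le1+z\mu+3z^2.$$
Moreover,
$$\mathbb E_t[z\mu]=\beta x^\top\theta_t^*,\qquad\mathbb E_t[z^2]=\beta^2x^\top\Sigma_t^{-1}x,\qquad\sum_xq_t(x)\,x^\top\Sigma_t^{-1}x\le2d,$$
where the last inequality uses $q_t\le2p_t$. Step 5 preserves total weight, so Jensen's inequality gives
$$\mathbb E_t\ln\frac{W_{t+1}}{W_t}\le\beta\sum_xq_t(x)x^\top\theta_t^*+6\beta^2d\le\beta\,\mathbb E_t[x_t^\top\theta_t^*]+8\beta^2d.\tag{2}$$

Now define a random arm sequence $(a_t)$, independent of the game. Draw $\psi$ uniformly and $a_1\sim\pi_\psi$. In each later round, redraw from $\pi_\psi$ with probability $1/T$, and otherwise keep the arm. By induction, $W_{T+1}$ is the expectation of $\exp(\beta\sum_t\hat r_t(a_t))$ over this sequence.

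Consider the event that $\psi$ is the promised index, redraws occur exactly at the change points, and every drawn arm is $\alpha$-optimal in its period. Its probability is at least
$$|\Psi|^{-1}(1-1/T)^{T-1}(p/T)^\Gamma\ge e^{-L}.$$
Restrict to this event and apply Jensen's inequality. Since $\hat r_t$ is unbiased,
$$\mathbb E\ln W_{T+1}\ge-L+\beta\sum_t\Big(\max_xx^\top\theta_t^*-\alpha\Big).$$
Combining this with (2) and $W_1=1$ gives
$$R(T)\le\alpha T+L/\beta+8\beta dT\le\alpha T+6\sqrt{dTL}.\qquad∎$$

### 6.3 Proofs of Lemmas 3 and 4

By averaging, it suffices to consider deterministic learners.

**Proof of Lemma 3.** Let $h=\lfloor(d-1)/k\rfloor\ge2$ and $\gamma=\frac12\min\{1/k,\sqrt{h/s}\}$. For $a\in\{1,\dots,h\}^k$, let $u_a\in\mathbb R^{d-1}$ be the concatenation of $e_{a_1},\dots,e_{a_k}\in\mathbb R^h$, padded with zeros. Use the arms and parameters
$$x_a=(u_a/\sqrt k,\ 1)/\sqrt2,\qquad\theta_\sigma=(\gamma\sqrt{2k}\,u_\sigma,\ 0),$$
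with $\sigma$ uniform. The mean of $x_a$ is $\gamma\,|\{b:a_b=\sigma_b\}|$. Hence the experts $(0,\sqrt2\gamma i)$, $0\le i\le k$, cover every $\theta_\sigma$.

Fix a block $b$ and the other coordinates of $\sigma$. Let $n_i$ count the rounds in which the played arm has $a_b=i$. Let $\mathbb E_0$ refer to the parameter with block $b$ set to zero. The divergence from this environment to the one with $\sigma_b=i$ is $\gamma^2\mathbb E_0n_i/2$. Pinsker's inequality gives
$$\mathbb E_{\sigma_b=i}\,n_i\le\mathbb E_0n_i+\tfrac{s\gamma}2\sqrt{\mathbb E_0n_i}.$$
The average over $i$ is at most $s/h+\frac{s\gamma}2\sqrt{s/h}\le3s/4$. Each block therefore contributes regret at least $\gamma s/4$. Summing over blocks and using $kh\ge d/3$ proves the claim. ∎

**Proof of Lemma 4.** Let $K=\lceil e^\ell\rceil$. Draw $u_1,\dots,u_K$ independently from $\nu=N(0,I_{d-1}/(d-1))$, and let $\nu_K$ be their empirical measure. If $c_0$ is small enough, each of the following properties holds with probability at least $3/4$.

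* For all $i,j$, we have $|u_i^\top u_j-\mathbf 1\{i=j\}|\le\mu:=C_1\sqrt{\ell/d}\le1/8$. This follows from Bernstein's inequality and a union bound.
* For every set $U=\{u:P(u)>0\}$ with $\deg P\le2$, we have $|\nu_K(U)-\nu(U)|\le C_2d/\sqrt K$. These sets have VC dimension $V\le d^2$, and the expected uniform deviation over such a class is $O(\sqrt{V/K})$ [20, Chapter 8].

Fix vectors with both properties, and set
$$g=\min\Big\{\tfrac12,\tfrac18\sqrt{d\ell/s}\Big\},\qquad x_j=\tfrac12\big(u_j/\|u_j\|^2,\ 1\big),\qquad\theta(u)=(gu,0).$$
The parameter is $\theta(u_J)$ with $J$ uniform. Arm $J$ has mean $g/2$. Every other mean lies in $[-g\mu,g\mu]$, so every other arm has gap at least $g/4$.

Use one constant expert with value $g/2$. Place the other $m-1$ at the midpoints of equal subintervals of $[-g\mu,g\mu]$. They cover with tolerance $g\mu/(m-1)\le C_1\ell/(4m\sqrt s)\le\Delta$, provided $C_0\ge C_1$.

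It remains to show that $J$ is hard to find. Let $y$ be the vector of the $s$ rewards. Write $\mathbb P$ for the law of $(u,y)$ when $u=u_J$. Write $\mathbb Q$ for its law when $u\sim\nu$, with the same pool and learner. Let $\lambda_y(u)$ be the density of $y$ given $u$, divided by the marginal density of $y$ under $\mathbb Q$. For fixed $y$, $\ln\lambda_y$ is a polynomial of degree at most two.

Under $\mathbb Q$, the posterior of $u$ is always Gaussian with covariance at most $I/(d-1)$. The chain rule for mutual information gives
$$\mathbb E_{\mathbb Q}\ln\lambda\le\frac{sg^2}{2(d-1)}\le\frac\ell{64}.$$
Also $\mathbb Q(\ln\lambda<-a)\le e^{-a}$, so the negative part of $\ln\lambda$ has mean at most $1$. Put $\Lambda=e^{\ell/4}$. For $\ell\ge64$, Markov's inequality gives $\mathbb Q(\lambda\le\Lambda)\ge7/8$.

Define
$$f_y=\lambda_y\mathbf 1\{\lambda_y\le\Lambda\}=\int_0^\Lambda\mathbf 1\{a<\lambda_y\le\Lambda\}\,da.$$
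By the second property, for every $y$,
$$\Big|\int f_y\,d\nu_K-\int f_y\,d\nu\Big|\le\frac{2\Lambda C_2d}{\sqrt K}\le\frac18,$$
if $C_0$ is large enough. Averaged over $y\sim\mathbb Q$, the two integrals equal $\mathbb P(\lambda\le\Lambda)$ and $\mathbb Q(\lambda\le\Lambda)$. Hence $\mathbb P(\lambda\le\Lambda)\ge3/4$.

The index $j_t$ played in round $t$ is a function of $y$, so
$$\mathbb P(j_t=J,\ \lambda\le\Lambda)=\frac{\mathbb E_{\mathbb Q}f_y(u_{j_t})}K\le\frac\Lambda K\le\frac14.$$
Thus $\mathbb P(j_t\ne J)\ge1/2$ in every round, and the regret is at least $gs/8$. ∎

### 6.4 Proofs of Theorems 2 and 3

**Upper bounds.** Some $\psi\in\Psi$ is within $\zeta$ of the true ensemble, expert by expert. If $N$ bounds the size of isolated families, Lemmas 1 and 2 give
$$R^*\le5\varepsilon T+6\sqrt{dT\Big(1+Md\ln\frac3\zeta+\Gamma\ln\frac{12TNM^m}\varepsilon\Big)}.\tag{3}$$
We can also apply Lemma 2 to a single distribution, uniform on a $(1/T)$-net of $\mathcal A$ with at most $(3T)^d$ arms. Together with the trivial bound, this gives
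$$R^*\le C\min\{T,\ d\sqrt{\Gamma T\ln(dT)}\}.\tag{4}$$

For Theorem 2, use (4) if $m>d$. Otherwise use (3) and Theorem 1(a) with $\varepsilon=\zeta=1/T$, together with $R^*\le2T$.

For Theorem 3(b), use (4) if $\Delta\sqrt S\ge d$. Otherwise put
$$u=1+\Delta\sqrt S\le2\kappa,\qquad\varepsilon=\zeta=4\sqrt{du/S}.$$
If $\varepsilon>1$, then $R^\circ\ge cT$ and the claim is trivial. If $\varepsilon\le1$, note that $\Delta\le\varepsilon/4$ and $d\Delta^2/\varepsilon^2\le u/16$. Theorem 1(b) gives $\ln N=O(u\ln d)$. Since $\varepsilon T=4\sqrt{dT\Gamma u}$, the claim follows from (3).

For Theorem 3(c), take $\varepsilon=S^{-1/2}$. The first condition of Theorem 1(c) holds for some $n=O(dm\ln(dT))$. Take $\zeta=\frac12\varepsilon(4n)^{-(m+1)}$. The hypothesis gives $\Delta\le\zeta$ when $C$ is large enough. Both $\ln N$ and $\ln(3/\zeta)$ are then $\tilde O(m)$, and (3) applies.

**Lower bounds.** We draw the parameters of different periods independently. Conditioned on the past, the learner is then subject to the single-period bounds. Leftover rounds extend the last period.

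First use $M$ periods of length $\lfloor T/M\rfloor$, each drawn from Lemma 3 with $k=\lfloor(d-1)/2\rfloor$. Their parameters serve as the ensemble. Hence
$$R^*\ge c\min\{T,\ d\sqrt{MT}\}.\tag{5}$$
If $\Gamma<2M$, this is already at least $cR^\circ$.

Otherwise use $\Gamma$ periods of length $s=\lfloor S\rfloor\ge S/2$. Apply Lemma 3 with $k=\min\{m-1,\lfloor(d-1)/2\rfloor\}$. Let its fixed experts be the parameters of the first $m$ periods, with repetition if necessary. Draw the remaining $\Gamma-m\ge\Gamma/2$ periods from its distribution. This gives
$$R^*\ge c\min\{T,\ \sqrt{dT\Gamma\min\{m,d\}}\}.\tag{6}$$
Together, (5) and (6) prove the lower bound of Theorem 2. Both remain valid for every $\Delta\ge0$.

For Theorem 3(a), put $\ell=\min\{c_0d,\ m\Delta\sqrt s/(2C_0)\}$, so that $\kappa=O(\min\{m,d\}+\ell)$. If $\ell<C_0\ln d$, then (5) and (6) give the claim. Otherwise, repeating the last construction with Lemma 4 gives $R^*\ge c\min\{T,\sqrt{dT\Gamma\ell}\}$. Combining this with (5) and (6) completes the proof.

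In the last two constructions the experts are deterministic, so revealing them does not help the learner. ∎

### 6.5 Proof of Proposition 1

Let $E_x=\{x^\top\phi_1,\dots,x^\top\phi_m\}$. For $v\in E_x$, define
$$P_{x,v}(\theta)=\prod_{v'\in E_x\setminus\{v\}}(x^\top\theta-v').$$
For a covered $\theta$, this polynomial is nonzero exactly when $x^\top\theta=v$.

Scan the pairs $(x,v)$ in decreasing order of $v$. Keep a pair if its polynomial is linearly independent of those already kept. The polynomials have degree at most $m-1$, so at most $\binom{d+m-1}{m-1}$ pairs are kept.

Let $x^*$ be optimal for a covered $\theta$, with mean $v^*$. Then $P_{x^*,v^*}(\theta)\ne0$, and this polynomial is a linear combination of kept polynomials with $v\ge v^*$. One of them is nonzero at $\theta$. Its arm has mean at least $v^*$ and is therefore optimal. ∎
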